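# Exact Sliding Modes with Lipschitz Control and No Memory Beyond the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding mode controllers obtain a Lipschitz input $u$ by switching its derivative. To decide how to switch, they use a differentiator, a peak detector, or both. This paper asks whether the integrator that produces $u$ can be the only memory of the controller. We consider the scalar auxiliary system $\sigma^{(m)}=\Delta+\Lambda\dot u$ with known bounds $|\Delta|\le\bar\Delta$ and $0<\underline\Lambda\le\Lambda\le\bar\Lambda$, and static laws $\dot u=\nu(\sigma,\dots,\sigma^{(m-2)},u)$ with $|\nu|\le\Upsilon$. For $m=2$, such a law can enforce a sliding mode globally and in finite time if and only if $\underline\Lambda\Upsilon>2\bar\Delta$. For every $m\ge3$, the condition is $\underline\Lambda\Upsilon>\bar\Delta$, which every controller needs. The laws are explicit up to sufficiently small parameters, and they have the standard orders of accuracy under measurement noise. For $m=2$, no semialgebraic law has these convergence and accuracy properties. Finally, we combine the second-order law with a data-driven sliding variable. Given an input-to-state stabilizing virtual law and an interval containing the input gain, a sufficiently large amplitude yields semiglobal ultimate boundedness.

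## 1 Introduction

A standard remedy for chattering in sliding mode (SM) control is to place an integrator in front of the plant and to switch $\dot u$ instead of $u$. The input is then Lipschitz and can respect an actuator rate limit. However, the relative degree increases by one, and the additional derivative of the sliding variable contains the unknown disturbance. It therefore cannot be computed from the plant state.

Existing designs recover this information through additional memory. The twisting algorithm uses the sign of $\dot\sigma$, which can be obtained from stored samples (Levant 1993). The suboptimal algorithm stores the last extremum of $\sigma$ (Bartolini et al. 1998, 2003), as do its adaptive and energy-saving versions (Incremona et al. 2016, Ruderman et al. 2023). Higher-order controllers are combined with an exact differentiator (Levant 2003, Ding et al. 2016).

Alternatively, the super-twisting algorithm (Levant 1993) and its higher-order relatives (Laghrouche et al. 2017, Torres-González et al. 2017) use one integrator and no additional derivative. They feed fractional powers of the measurements directly to the input, and so give up the rate bound. For instance, the super-twisting input has an unbounded derivative at each transversal zero of $\sigma$.

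Recently, Samari et al. (2025) designed a sliding variable from noisy data for a plant with an unknown matched nonlinearity. Their controller contains a two-state differentiator, stored extrema, an adaptive amplitude, and the integrator $\dot u=\nu$. Its switching law never reads $u$, although $u$ is known exactly. This suggests asking whether $u$ could replace the differentiator and the stored extrema.

One would expect it cannot. Indeed, $\dot\sigma=g+bu$, where $b$ is the input gain and the drift $g$ is unknown and may take any value, so $u$ says nothing about $\dot\sigma$. Nevertheless, the position of $u$ within a fine periodic pattern can record how $\sigma$ has just moved, and we show that this suffices.

**Central Contribution.** We determine exactly when a bounded static law for $\dot u$ enforces a sliding mode without the unmeasured derivative, for known uncertainty bounds. To our knowledge, no earlier design combines exact finite-time sliding, a global rate bound, and a single controller state without using that derivative. The results are as follows.

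*(i)* At order two, the necessary and sufficient condition is $\underline\Lambda\Upsilon>2\bar\Delta$, whatever the ratio $\bar\Lambda/\underline\Lambda$.

*(ii)* At every order $m\ge3$, with $\sigma,\dots,\sigma^{(m-2)}$ measured, the condition is $\underline\Lambda\Upsilon>\bar\Delta$. Thus order two is the only order at which the lack of memory costs control authority.

*(iii)* At order two, no semialgebraic law satisfies the convergence estimates that our law satisfies.

*(iv)* For the plant class of Samari et al. (2025), given their virtual law and an interval containing the input gain, the new law with a sufficiently large amplitude attains their ultimate bound semiglobally. Boundedness of $\Delta$ in the reaching phase, which they assume, is proved here.

The passage from one contraction step to finite-time convergence and noise accuracy follows Levant (2005). The second-order law imitates twisting with an almost vanishing second amplitude. The higher-order law imitates the relay controller of Ding et al. (2016). The imitation mechanisms are analogous to ratchets (Reimann 2002) and stepper motors.

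**Notation.** For $\varsigma\in\mathbb R^m$ and $\lambda>0$, let
$$\|\varsigma\|_h=\max_i|\varsigma_i|^{1/(m+1-i)},\qquad (D_\lambda\varsigma)_i=\lambda^{m+1-i}\varsigma_i .$$
The same formulas, restricted to $i\le m-1$, apply to $y=(\varsigma_1,\dots,\varsigma_{m-1})$. The closed convex hull is denoted by $\overline{\rm co}$, the integer part by $\lfloor\cdot\rfloor$, and the projection onto $[-\Upsilon,\Upsilon]$ by ${\rm sat}$. We set ${\rm sign}\,0=0$. Relations involving derivatives of Lipschitz functions hold almost everywhere. An *arc* is a connected component of $\{t>0:\sigma(t)\ne0\}$.

## 2 Problem Formulation

### 2.1 System Description

**Definition 1.** The auxiliary system of order $m\ge2$ is
$$\dot\varsigma_i=\varsigma_{i+1}\quad(1\le i<m),\qquad \dot\varsigma_m=\Delta+\Lambda\nu,\qquad \dot u=\nu, \tag{1}$$
where $\sigma=\varsigma_1$ and the unknown measurable signals $\Delta,\Lambda$ satisfy
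$$|\Delta|\le\bar\Delta,\qquad \underline\Lambda\le\Lambda\le\bar\Lambda \tag{2}$$
for known positive constants. The signals $y=(\varsigma_1,\dots,\varsigma_{m-1})$ and $u$ are measured, whereas $v=\varsigma_m$ is not. A *static law of amplitude $\Upsilon$* is a Borel function $\nu:\mathbb R^{m-1}\times\mathbb R\to[-\Upsilon,\Upsilon]$ of $(y,u)$. □

The initial values $\varsigma(0)$ and $u(0)$ are arbitrary and unrelated. Throughout,
$$A=\underline\Lambda\Upsilon-\bar\Delta,\qquad B=\bar\Lambda\Upsilon+\bar\Delta .$$

We treat discontinuities and measurement errors together. For $\delta>0$, let
$$F_\delta(y,u)=\overline{\rm co}\,\big\{(\Delta+\Lambda\nu(y',u'),\ \nu(y',u')):\ \|y'-y\|_h\le\delta,\ |u'-u|\le\delta,\ \text{(2) holds}\big\},$$
and let $F_0=\bigcap_{\delta>0}F_\delta$. A *$\delta$-solution* is a locally absolutely continuous pair $(\varsigma,u)$ with $\dot\varsigma_i=\varsigma_{i+1}$ for $i<m$ and $(\dot v,\dot u)\in F_\delta(y,u)$.

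The $0$-solutions are the Krasovskii solutions. They exist for all $t\ge0$ from every initial state (Filippov 1988). They include all Filippov solutions, even those that slide along repelling surfaces.

**Definition 2.** A static law is *exact* if there is $C\ge1$ such that, for every $\delta\ge0$, every $\delta$-solution satisfies
$$\|\varsigma(t)\|_h\le C\max\{\|\varsigma(0)\|_h,\delta\}\quad\text{for } t\ge0, \tag{3a}$$
$$\|\varsigma(t)\|_h\le C\delta\quad\text{for } t\ge C\|\varsigma(0)\|_h. \tag{3b}$$
□

For $\delta=0$, this gives an $m$th-order sliding mode in finite time. For $\delta>0$, it gives the usual accuracy $\sigma^{(i)}=O(\delta^{m-i})$ of homogeneous SM control (Levant 2005).

### 2.2 Design Approach

We first choose an ideal feedback that uses $v$. We then construct a pattern in the $(y,u)$-space that reproduces this feedback as the pattern becomes fine. Finally, we fix a sufficiently fine pattern and repeat it at all dyadic scales, which turns approximation into exact convergence.

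> **Problem 1.** Given $m\ge2$ and the bounds (2), determine all $\Upsilon>0$ for which an exact static law of amplitude $\Upsilon$ exists, and construct such a law.

## 3 Static Switching Framework

Section 3.1 gives the necessary amplitude. Section 3.2 reduces exactness to one contraction estimate, which Sections 3.3 and 3.4 establish. Section 3.5 shows that a fine pattern is unavoidable at order two.

### 3.1 Necessary Control Amplitude

Let $N(y,u)$ be the Filippov regularization of $\nu$. It is upper semicontinuous, and its values are nonempty compact subintervals of $[-\Upsilon,\Upsilon]$. Filippov solutions of (1) satisfy $\dot u\in N(y,u)$ and $\dot v=\Delta+\Lambda\dot u$.

**Theorem 1.** *Suppose that, under a static law of amplitude $\Upsilon$, every Filippov solution of (1)–(2) satisfies $\sigma(t)\to0$. Then $\underline\Lambda\Upsilon>\bar\Delta$. If $m=2$, then $\underline\Lambda\Upsilon>2\bar\Delta$, and*
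$$\sigma w<0\quad\text{whenever }\sigma\ne0\text{ and }w\in N(\sigma,u). \tag{4}$$

**Proof:** Take $\Lambda\equiv\underline\Lambda$. If $\underline\Lambda\Upsilon\le\bar\Delta$, fix $\varsigma\equiv(1,0,\dots,0)$, solve $\dot u\in N(y,u)$, and set $\Delta=-\underline\Lambda\dot u$. This is an admissible solution with $\sigma\equiv1$, a contradiction.

Let $m=2$. If $0\in N(\sigma,u)$ with $\sigma\ne0$, then $(\sigma,0,u)$ is an equilibrium for $\Delta\equiv0$, which is excluded. Hence the disjoint open sets $\{N\subset(0,\infty)\}$ and $\{N\subset(-\infty,0)\}$ cover the half-plane $\sigma>0$. By connectedness, one of them contains it. If the first did, a solution starting from $\varsigma=(1,0)$ with $\Delta\equiv0$ would satisfy $\sigma\ge1$ forever. The other half-plane is treated in the same way, which proves (4).

Suppose now that $\underline\Lambda\Upsilon\le2\bar\Delta$. Take a nonzero periodic solution of $\ddot\sigma=-\bar\Delta\,{\rm sign}\,\sigma$, and solve $\dot u\in N(\sigma(t),u)$. By (4), the signal
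$$\Delta=\ddot\sigma-\underline\Lambda\dot u=(\underline\Lambda|\dot u|-\bar\Delta)\,{\rm sign}\,\sigma$$
satisfies $|\Delta|\le\bar\Delta$. We again obtain an admissible solution that does not converge. ∎

### 3.2 From Contraction to Exactness

We call a static law *self-similar* if it has the following two properties:

- **(S1)** $\nu(D_2y,2u)=\nu(y,u)$ for all $(y,u)$.
- **(S2)** For every bounded set $Y$, the functions $\nu(y,\cdot)$, $y\in Y$, have a common period.

By a *trajectory* we mean any solution of $\dot\varsigma_i=\varsigma_{i+1}$, $i<m$, with $|\dot v|\le B$. By the Arzelà–Ascoli theorem, every sequence of trajectories with $\|\varsigma(0)\|_h\le1$ has a subsequence that converges locally uniformly to a trajectory. All limits of trajectories below are understood in this sense.

**Lemma 1.** *Let $\nu$ be self-similar. Suppose that there is $T>0$ such that every $0$-solution with $\|\varsigma(0)\|_h\le1$ satisfies $\|\varsigma(T)\|_h\le1/3$. Then $\nu$ is exact.*

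**Proof:** There is $M\geq 1$ such that all trajectories with $\|\varsigma(0)\|_h\le1$ satisfy $\|\varsigma\|_h\le M$ on $[0,T]$. We claim that, for some $\delta_0\in(0,1]$, every $\delta_0$-solution with $\|\varsigma(0)\|_h\le1$ satisfies $\|\varsigma(T)\|_h\le1/2$.

Otherwise, there are $\delta_k$-solutions violating this bound with $\delta_k\to0$. By (S2), we may shift each $u_k$ by a multiple of a fixed period so that the values $u_k(0)$ are bounded. A subsequence then converges uniformly on $[0,T]$ to some $(\varsigma,u)$. For each $\delta>0$ and all large $k$,
$$F_{\delta_k}(y_k(t),u_k(t))\subset F_\delta(y(t),u(t)),\qquad t\in[0,T].$$
The derivatives converge weakly and the sets on the right are closed and convex. By Mazur's lemma, the limit is a $\delta$-solution for each $\delta>0$. It is thus a $0$-solution with $\|\varsigma(T)\|_h\ge1/2$, a contradiction.

By (S1), if $(\varsigma,u)$ is a $\delta$-solution and $\lambda\in2^{\mathbb Z}$, then $(D_{1/\lambda}\varsigma(\lambda t),u(\lambda t)/\lambda)$ is a $(\delta/\lambda)$-solution. Consequently, whenever $\delta\le\delta_0\lambda$ and $\|\varsigma(s)\|_h\le\lambda$,
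$$\|\varsigma(s+\lambda T)\|_h\le\lambda/2,\qquad \|\varsigma\|_h\le M\lambda\ \text{ on }[s,s+\lambda T]. \tag{5}$$

Let $\delta>0$. Let $\lambda_*$ be the least element of $2^{\mathbb Z}$ not below $\delta/\delta_0$, and let $\lambda_0$ be the least one not below $\max\{\lambda_*,\|\varsigma(0)\|_h\}$. Apply (5) successively with $\lambda_{j+1}=\max\{\lambda_j/2,\lambda_*\}$. The steps with $\lambda_j>\lambda_*$ last at most $4T\|\varsigma(0)\|_h$ in total. This proves (3) with $C=\max\{4T,2M/\delta_0\}$. The case $\delta=0$ follows by letting $\delta\downarrow0$. ∎

**Remark 1.** The proof also covers holding $\nu$ constant over sampling intervals of length $\tau$. During a step at scale $\lambda\ge\tau$, the hold errors are $O(\tau\lambda^{m-i})$ in $\varsigma_i$ and at most $\Upsilon\tau$ in $u$. They are admissible for a $\delta_0\lambda$-solution once $\lambda/\tau$ exceeds a fixed constant. Hence $\|\varsigma\|_h=O(\tau)$ after a finite time, and no past measurement is used. □

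### 3.3 Second-Order Controller Design

Let $m=2$ and $\underline\Lambda\Upsilon>2\bar\Delta$, so that $A>\bar\Delta$. Choose $c>0$ with
$$c^2\le\Upsilon,\qquad \beta:=\sqrt{2\bar\Delta}+(2+\bar\Lambda)c<\sqrt{2A}. \tag{6}$$
For $\eta\in(0,1/2)$ and $\sigma\ne0$, put
$$r=\sqrt{|\sigma|},\qquad \ell=\eta\,2^{\lfloor\log_2r\rfloor},\qquad \psi=u\,{\rm sign}\,\sigma-cr .$$
Define $\nu(0,u)=0$ and
$$\nu(\sigma,u)=\begin{cases}-c^2\,{\rm sign}\,\sigma,&{\rm dist}(\psi,\ell\mathbb Z)\le\eta\ell,\\ -\Upsilon\,{\rm sign}\,\sigma,&\text{otherwise.}\end{cases} \tag{7}$$
This law is odd and self-similar. It is a relay that is weakened on thin parabolic lanes. While $|\sigma|$ grows, the pair $(\sigma,u)$ crosses the lanes, and almost the full amplitude acts. While $|\sigma|$ decreases quickly, the pair cannot pass the next lane, and $u$ changes little.

**Theorem 2.** *Let $m=2$ and $\underline\Lambda\Upsilon>2\bar\Delta$, and let $c$ satisfy (6). Then the law (7) is exact for all sufficiently small $\eta>0$.*

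**Proof:** By oddness, it suffices to examine motion in $\sigma>0$. There $\dot r=v/(2r)$ is continuous, and every $0$-solution satisfies
$$-\Upsilon\le\dot u\le-c^2,\qquad -\bar\Delta+\bar\Lambda\dot u\le\dot v\le\bar\Delta+\underline\Lambda\dot u, \tag{8}$$
since linear inequalities are preserved under closed convex hulls.

*Step 1: the limit dynamics.* Let $\varsigma$ be a limit of $0$-solutions $\varsigma_k$ corresponding to $\eta_k\to0$. We show that, on $\{\sigma>0\}$,
$$\dot v\le-A\quad\text{where }\dot r>-c, \tag{9a}$$
$$\dot v\ge-\bar\Delta+\bar\Lambda c\,\dot r\quad\text{where }\dot r<-c. \tag{9b}$$

Let $I$ be a compact interval on which $\sigma>0$ and $\dot r>-c$. There is $\mu>0$ such that, for large $k$,
$$\dot\psi_k\le-c^2-c\dot r_k\le-\mu\quad\text{on }I .$$
The intervals $\psi_k(I)$ have uniformly bounded length. Only finitely many values of $\lfloor\log_2r\rfloor$ occur in a small fixed neighborhood of $r(I)$. Let $Z_k$ be the union of the corresponding sets $\{\psi:{\rm dist}(\psi,\ell\mathbb Z)\le\eta_k\ell\}$. Then $Z_k\cap\psi_k(I)$ has measure $O(\eta_k)$, so $\psi_k$ spends time $O(\eta_k)$ in $Z_k$. At all other times, $\dot u_k=-\Upsilon$ and $\dot v_k\le-A$. Integrating and passing to the limit proves (9a).

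Now let $[s,t]$ be an interval on which $\sigma>0$ and $\dot r<-c$. For large $k$, we also have $\dot r_k<-c$ there. Let $\ell_k$ be the value of $\ell$ at time $s$, and let $\psi^*$ be the largest point of $\ell_k\mathbb Z$ not exceeding $\psi_k(s)$. As $r_k$ decreases, the lattice $\ell\mathbb Z$ can only be refined, so $\psi^*$ remains the center of a lane. Whenever $\psi_k$ is sufficiently close to $\psi^*$, we therefore have
$$\dot\psi_k=-c^2-c\dot r_k>0 .$$
Thus $\psi_k\ge\psi^*$ on $[s,t]$, which gives
$$u_k(t)-u_k(s)\ge c\,(r_k(t)-r_k(s))-\ell_k .$$
Since $\ell_k\to0$, integrating the lower bound on $\dot v$ in (8) proves (9b).

*Step 2: one arc of the limit dynamics.* Let $(t_0,t_2)$ be an arc with $\sigma>0$, and set
$$\bar r^{\,2}=\sigma(t_0)+\frac{v(t_0)^2}{2A}.$$
Consider $S=v+2cr=2r(\dot r+c)$. Where $-c<\dot r<0$, (9a) gives $\dot S\le-A$. Hence $S$ cannot become positive after being nonpositive within the arc. There is therefore $t_1\in[t_0,t_2]$ such that $\dot r>-c$ on $(t_0,t_1)$ and $\dot r\le-c$ on $(t_1,t_2)$.

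On the first interval, (9a) gives $r\le\bar r$, and so $v>-2c\bar r$. On the second, $r$ decreases at rate at least $c$. Consequently,
$$r\le\bar r,\qquad t_2-t_0\le K\bar r,\qquad K:=\frac{\sqrt{2A}+2c}{A}+\frac1c . \tag{10}$$

Suppose in addition that $\sigma(t_0)=0$, which forces $t_1>t_0$. We claim that
$$|v(t_2)|\le\beta\bar r=\gamma|v(t_0)|,\qquad \gamma:=\beta/\sqrt{2A}<1. \tag{11}$$
If $t_1=t_2$, then $v>-2cr$ on the arc gives $v(t_2)=0$. Otherwise, $\dot r(t_1)=-c$, and we consider
$$E=\sqrt{v^2+2\bar\Delta\sigma}+\bar\Lambda cr .$$
Where $\dot r=-c$, we have $|v|=2cr$ and $E\le\beta\bar r$. Where $\dot r<-c$, we have $v<0$, and (9b) yields
$$\dot E=\frac{v(\dot v+\bar\Delta)}{\sqrt{v^2+2\bar\Delta\sigma}}+\bar\Lambda c\dot r\le\bar\Lambda c|\dot r|+\bar\Lambda c\dot r=0 .$$
Thus $E\le\beta\bar r$ on $[t_1,t_2)$, which proves (11).

*Step 3: finite-time convergence of the limit dynamics.* Let $\|\varsigma(0)\|_h\le1$. By (10), the first zero of $\sigma$ occurs within a uniformly bounded time, and hence at a uniformly bounded speed. A zero with $v\ne0$ starts a new arc. By (10) and (11), the speeds and durations of the successive arcs are bounded by geometric sequences. Hence $\varsigma(t^*)=0$ for some $t^*\le T$, where $T$ does not depend on the limit trajectory.

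No arc can start at a time $t_0\ge t^*$. Indeed, (10) would force $v(t_0)\ne0$. Then $t_0$ would end an earlier arc, also starting at or after $t^*$, with initial speed at least $|v(t_0)|/\gamma$. Repeating this argument would make $v$ unbounded on $[t^*,t_0]$. Therefore $\varsigma(T)=0$.

*Step 4: conclusion.* If the hypothesis of Lemma 1 failed for this $T$ along a sequence $\eta_k\to0$, some limit trajectory would satisfy $\|\varsigma(0)\|_h\le1$ and $\|\varsigma(T)\|_h\ge1/3$. This contradicts Step 3. ∎

**Remark 2.** The condition for the suboptimal algorithm used by Samari et al. (2025) is
$$\Upsilon>\max\Big\{\frac{\bar\Delta}{\underline\Lambda},\ \frac{4\bar\Delta}{3\underline\Lambda-\bar\Lambda}\Big\},$$
which presupposes $\bar\Lambda<3\underline\Lambda$. It coincides with the condition of Theorem 2 when $\underline\Lambda=\bar\Lambda$, and it is more restrictive otherwise. Generalized suboptimal algorithms can work with less amplitude (Bartolini et al. 2003). By Theorem 1, they cannot do so without their additional memory. □

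### 3.4 Higher-Order Controller Design

Let $m\ge3$ and $A>0$. The ideal feedback is supplied by the following known result.

**Lemma 2** (Ding et al. 2016)**.** *For $0<A\le B$, there are $T>0$ and a continuous function $\phi:\mathbb R^{m-1}\to\mathbb R$, with $\phi(D_\lambda y)=\lambda\phi(y)$ for all $\lambda>0$, having the following property. Every trajectory with $\|\varsigma(0)\|_h\le1$ that satisfies*
$$\dot v\,{\rm sign}(\phi(y)-v)\ge A \tag{12}$$
*almost everywhere on $\{t:v\ne\phi(y)\}$ has $\varsigma(T)=0$.*

Indeed, their relay polynomial controller has the form $w=\alpha\,{\rm sign}(\tilde\phi(y)-v)$, with $\tilde\phi$ continuous and homogeneous. For suitable coefficients and large $\alpha$, it makes the Filippov inclusion $\sigma^{(m)}\in[A,B]w$ globally finite-time stable. The settling time is bounded on bounded sets (see also Levant 2005). Lemma 2 is this statement applied to $\alpha\varsigma$, with $\phi(y)=\tilde\phi(\alpha y)/\alpha$.

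Write $p=\varsigma_{m-2}$ and $q=\varsigma_{m-1}$. Both are measured and $\dot p=q$, so they provide a clock whenever $q\ne0$. No such clock is available at order two.

Fix $\varepsilon>0$ and $\eta\in(0,1/2)$. On the set $\mathcal S=\{y:|q|\le\varepsilon\phi(y)^2\}$, let
$$\nu(y,u)=\Upsilon\,{\rm sign}\,\phi(y). \tag{13a}$$
For $y\notin\mathcal S$ with $1\le|p|<8$, put
$$\theta=\frac{p-\eta^2\lfloor p/\eta^2\rfloor}{\eta^3q},\qquad \ell=(1-2\eta)\Upsilon\eta^3,\qquad \psi=\frac{u-\eta^2q}{\ell},$$
and let
$$\nu(y,u)=\begin{cases}{\rm sat}(\eta^2\phi(y)),&\theta-\lfloor\theta\rfloor<\eta,\\ (-1)^{\lfloor\theta\rfloor+\lfloor\psi\rfloor}\,\Upsilon,&\text{otherwise.}\end{cases} \tag{13b}$$
Extend (13b) by (S1) to all $y\notin\mathcal S$ with $p\ne0$, and set $\nu=0$ at the remaining points. Since $\mathcal S$ is invariant under dilations, the resulting law is self-similar.

We call the two cases of (13b) the *pause* and the *drive*. During a pause, the plant moves $\psi$ slightly in the direction of $\phi(y)-v$. The drive amplifies this displacement to a full unit.

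**Theorem 3.** *Let $m\ge3$ and $\underline\Lambda\Upsilon>\bar\Delta$. For every sufficiently small $\varepsilon>0$, the law (13) is exact for all sufficiently small $\eta>0$.*

**Proof:** Let $\mathcal T_\varepsilon$ be the set of trajectories that satisfy (12) almost everywhere on the open set
$$G_\varepsilon=\{t:|v|<|\phi(y)|\}\ \cup\ \{t:v\ne\phi(y),\ |q|>\varepsilon\phi(y)^2\}.$$

*Step 1: choice of $\varepsilon$.* Let $\varsigma$ be a limit of trajectories $\varsigma_k\in\mathcal T_{\varepsilon_k}$ with $\varepsilon_k\to0$. Consider a time $t_0>0$ at which $v\ne\phi(y)$.

If $|v|<|\phi(y)|$ at $t_0$, then $\varsigma_k$ satisfies (12) on a fixed neighborhood of $t_0$ for all large $k$. Otherwise, $v(t_0)\ne0$. On a fixed neighborhood of $t_0$, the functions $q_k$ are then monotone with speed bounded away from zero. Thus $\varsigma_k$ satisfies (12) there, except on a set of measure $O(\varepsilon_k)$. In both cases, the limit satisfies (12) near $t_0$.

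Lemma 2 and compactness now show that, for all sufficiently small $\varepsilon$,
$$\varsigma\in\mathcal T_\varepsilon,\quad\|\varsigma(0)\|_h\le1\quad\Longrightarrow\quad\|\varsigma(T)\|_h\le1/4. \tag{14}$$
Fix such an $\varepsilon$. By (14), compactness, and Lemma 1, it remains to prove that every limit $\varsigma$ of $0$-solutions with $\eta\to0$ belongs to $\mathcal T_\varepsilon$.

*Step 2: localization.* Let $t_0\in G_\varepsilon$, $t_0>0$, and suppose that $\phi(y)>v$ at $t_0$. Every $0$-solution satisfies
$$\dot u\le\Upsilon,\qquad \dot v\ge A-\bar\Lambda(\Upsilon-\dot u).$$
Hence the limit satisfies (12) near $t_0$ if, on a fixed interval $I$ around $t_0$, the approximating solutions satisfy
$$\int_I(\Upsilon-\dot u)\,dt=O(\eta). \tag{15}$$

By the definition of $G_\varepsilon$, we have $y(t_0)\notin\mathcal S$ or $\phi(y(t_0))>0$. If $q(t_0)=0$, then $\phi(y(t_0))>0$ and $y(t_0)$ is interior to $\mathcal S$. In this case $\dot u=\Upsilon$ near $t_0$ for small $\eta$, and (15) holds.

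Let $q(t_0)\ne0$. The times at which $q\ne0$ and $|p|\in\{0\}\cup8^{\mathbb Z}$ form a countable set and may be discarded. After a dyadic rescaling, we may thus assume that $1<|p(t_0)|<8$. Choose a compact interval $I$ around $t_0$ on which, for all approximating solutions with small $\eta$:

- $1<|p|<8$, and $|q|$ is uniformly bounded away from zero;
- $\phi(y)>v$, and the saturation in (13b) is inactive;
- either $y\notin\mathcal S$ throughout $I$, or $\phi(y)>0$ throughout $I$.

Near these solutions, the value of $\nu$ is therefore either the one given by (13b) or $+\Upsilon$.

*Step 3: one tick.* Fix one of these solutions. The constants in the $O(\cdot)$ terms below do not depend on $\eta$ or $u(0)$. The function $p$ is strictly monotone on $I$. The times at which $p\in\eta^2\mathbb Z$ thus divide $I$ into $O(\eta^{-2})$ pieces. Inside each piece,
$$\dot\theta=\eta^{-3}\Big(1-\frac{(p-\eta^2\lfloor p/\eta^2\rfloor)\,v}{q^2}\Big)=\eta^{-3}(1+O(\eta^2)).$$
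Call the interval on which $\theta$ runs from an integer $i$ to $i+1$ *tick $i$*. We claim the following: if $\psi\ge j$ at the start of tick $i$, where $j$ is an integer with the parity of $i$, then $\psi\ge j+1$ at its end.

During the pause, $\dot u\ge\eta^2\phi(y)$, so
$$\ell\dot\psi\ge\eta^2(\phi(y)-v)>0 .$$
Hence $\psi>j$ when the drive starts. During the drive, whenever $j<\psi<j+1$, all nearby values of $\nu$ equal $\Upsilon$. At such times,
$$\ell\dot\psi=\Upsilon-\eta^2v=\Upsilon(1+O(\eta^2)).$$
The drive lasts $(1-\eta)\eta^3(1+O(\eta^2))$. For small $\eta$, the product of this duration and this speed exceeds $\ell=(1-2\eta)\Upsilon\eta^3$. Thus $\psi$ reaches $j+1$ during the drive, unless it is already above that value. It cannot then fall below $j+1$ before the drive ends, because it increases whenever it lies in $(j,j+1)$. This proves the claim.

*Step 4: summation.* The claim can be iterated, since $j+1$ and $i+1$ again have the same parity. At the start of the first complete tick of a piece, choose $j$ of the required parity with $j\le\psi<j+2$. Over $n$ complete ticks, $\psi$ then increases by at least $n-2$.

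A piece of length $L$ contains at least $L\eta^{-3}(1-O(\eta^2))-2$ complete ticks. Its incomplete ticks change $\ell\psi$ by $O(\eta^3)$. Therefore, $u-\eta^2q$ increases over the piece by at least
$$\Upsilon(1-O(\eta))L-O(\eta^3).$$
Summing over the $O(\eta^{-2})$ pieces proves (15).

If $\phi(y)<v$ at $t_0$, the same argument applies with the signs reversed. The claim then states that $\psi\le j+1$ at the start of tick $i$, with $i+j$ odd, implies $\psi\le j$ at its end. Hence $\varsigma\in\mathcal T_\varepsilon$. ∎

Theorems 1–3 together solve Problem 1.

**Corollary 1.** *For the auxiliary system (1)–(2), an exact static law of amplitude $\Upsilon$ exists if and only if*
$$\underline\Lambda\Upsilon>\begin{cases}2\bar\Delta,&m=2,\\ \bar\Delta,&m\ge3.\end{cases}$$

**Remark 3.** Without noise, one more integrator removes the factor two. It suffices to apply the third-order law to $y=(\int_0^t\sigma\,ds,\ \sigma)$. □

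### 3.5 Necessity of a Fine Pattern

The usual SM laws are built from finitely many signs, saturations, and rational powers, and are therefore semialgebraic. The next result excludes such formulas at order two. An exact law must vary with $u$ near every value of $u$ and at every scale.

**Theorem 4.** *Let $m=2$ and let $\nu$ be exact. There are $M,\omega>0$ such that, for all $u_0\in\mathbb R$ and $\lambda>0$,*
$$W:=\int_{-M\lambda^2}^{M\lambda^2}{\rm diam}\,N\big(\sigma,[u_0-M\lambda,u_0+M\lambda]\big)\,d\sigma\ \ge\ \omega\lambda^2. \tag{16}$$
*In particular, $\nu$ is not semialgebraic.*

**Proof:** The integrand is upper semicontinuous, and hence measurable. Put $M=\max\{C^2,C\Upsilon\}$. Consider a Filippov solution with $\Delta\equiv0$ and $\Lambda\equiv\underline\Lambda$ that starts from $(\sigma,v,u)=(0,\lambda,u_0)$. By (3), it reaches $\varsigma=0$ by time $C\lambda$. Until then, $|\sigma|\le M\lambda^2$ and $|u-u_0|\le M\lambda$.

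By (4), $v$ is strictly monotone on each arc. Thus $\sigma$ traverses one interval twice, first outward and then inward. Since $\frac{d}{dt}v^2=2\underline\Lambda\dot u\dot\sigma$, comparing the two passages shows that $v^2$ decreases by at most $2\underline\Lambda W$ over the arc.

An arc with initial speed at least $\lambda/2$ lasts at least $\lambda/(2\underline\Lambda\Upsilon)$. Hence the speed at the zeros of $\sigma$ falls below $\lambda/2$ after at most $2\underline\Lambda\Upsilon C$ arcs. It follows that
$$\tfrac34\lambda^2\le4\underline\Lambda^2\Upsilon CW,$$
which proves (16).

Suppose that $\nu$ is semialgebraic. Consider the points near which $\nu$ is not $C^1$, together with the boundaries of $\{\partial_u\nu>0\}$ and $\{\partial_u\nu<0\}$. They form a semialgebraic set of dimension at most one, which lies in the zero set of a nonzero polynomial (Bochnak et al. 1998). Write this polynomial as $\sigma^jQ(\sigma,u)$ with $Q(0,\cdot)\not\equiv0$, and choose an open rectangle $(-s,s)\times J$ on which $Q\ne0$.

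On each half of this rectangle with $\sigma\ne0$, the function $\nu$ is continuous and monotone in $u$. For small $\lambda$, the sum of the integrals in (16) over disjoint $u$-intervals in $J$ is therefore at most $4M\Upsilon\lambda^2$. However, each integral is at least $\omega\lambda^2$, and the number of such intervals can be made arbitrarily large as $\lambda\to0$. This is a contradiction. ∎

## 4 Application to Data-Driven Sliding Variables

Consider the plant of Samari et al. (2025),
$$\dot x_r=\mathcal A\mathcal M(x_r)+{\rm a}\,x_n+d_r,\qquad \dot x_n=f(x)+b_nu+d_n, \tag{17}$$
where $x=(x_r,x_n)\in\mathbb R^{n-1}\times\mathbb R$, $\mathcal M$ is a vector of monomials, and $f\in C^1$. The quantities $\mathcal A$, ${\rm a}$, $f$, and $b_n$ are unknown.

**Assumption 1.** The disturbances are $C^1$, with $\|d_r\|\le\bar d_1$ and with fixed bounds on $\dot d_r$, $d_n$, and $\dot d_n$. An interval $[\underline\Lambda,\bar\Lambda]\subset(0,\infty)$ containing $b_n$ is known. Moreover, a polynomial $\varphi$ with $\varphi(0)=0$ is available such that, for some $P\succ0$ and $\kappa,\rho>0$, the function $V=x_r^\top Px_r$ satisfies
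$$2x_r^\top P\big(\mathcal A\mathcal M(x_r)+{\rm a}\varphi(x_r)+e\big)\le-\kappa V+\rho\|e\|^2\quad\text{for all }x_r,e. \tag{18}$$
□

Theorem 1 of Samari et al. (2025) provides $\varphi$ and (18) from noisy data whenever its matrix inequality is feasible.

Let $\nu_0$ be an exact law (7) of amplitude $1$, designed for $[\underline\Lambda,\bar\Lambda]$ and $\bar\Delta=\underline\Lambda/3$. The entire controller is
$$\dot u=\Upsilon\,\nu_0(\Upsilon\sigma,u),\qquad \sigma=x_n-\varphi(x_r). \tag{19}$$

**Theorem 5.** *Let Assumption 1 hold, and fix a bounded set of initial conditions $(x(0),u(0))$. There are $\Upsilon^*,C'>0$, depending on the plant, the disturbance bounds, $\varphi$, $\nu_0$, and this set, with the following property. For every $\Upsilon\ge\Upsilon^*$, every Krasovskii solution of (17) and (19) starting in the set exists for all $t\ge0$ and is bounded. It satisfies $\sigma=\dot\sigma=0$ for $t\ge C'/\sqrt\Upsilon$, and*
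$$\limsup_{t\to\infty}\|x(t)\|\le\sqrt{R_r^2+R_n^2},$$
*where $R_r=\bar d_1\sqrt{\rho/(\kappa\lambda_{\min}(P))}$ and $R_n=\max_{\|x_r\|\le R_r}|\varphi(x_r)|$.*

**Proof:** We have $\dot\sigma=g(t,x)+b_nu$, where
$$g=f(x)+d_n-\nabla\varphi(x_r)^\top\big(\mathcal A\mathcal M(x_r)+{\rm a}x_n+d_r\big)$$
is $C^1$. Choose $S>0$ such that $|\sigma(0)|\le S^2$ and $|\dot\sigma(0)|\le S$ for all the initial conditions and disturbances considered. Let $C$ be the constant of $\nu_0$ in (3), and let $\Upsilon\ge1$. Let $[0,t^*)$ be the maximal interval on which the solution exists and
$$|\sigma|<2C^2S^2,\qquad |\dot\sigma|<2CS\sqrt\Upsilon. \tag{20}$$

Applying (18) with $e=d_r+{\rm a}\sigma$ shows that, on this interval, $x$ remains in a compact set independent of $\Upsilon$. Hence $\dot x_r$ is bounded independently of $\Upsilon$. Since $\dot x_n=\dot\sigma+\nabla\varphi^\top\dot x_r$, the signal $\Delta=\frac{d}{dt}g(t,x)$ satisfies
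$$|\Delta|\le L(1+|\dot\sigma|)\le L(1+2CS\sqrt\Upsilon),$$
with $L$ independent of $\Upsilon$. Choose $\Upsilon^*\geq 1$ so that the right-hand side is at most $\underline\Lambda\Upsilon/3$ for all $\Upsilon\ge\Upsilon^*$.

The functions $\tilde\sigma(s)=\Upsilon\sigma(s/\Upsilon)$ and $\tilde u(s)=u(s/\Upsilon)$ then define a $0$-solution for $\nu_0$, whose initial homogeneous norm is at most $S\sqrt\Upsilon$. Estimate (3a) gives
$$|\sigma|\le C^2S^2,\qquad |\dot\sigma|\le CS\sqrt\Upsilon\quad\text{on }[0,t^*).$$
These bounds strictly improve (20). Moreover, $x$ and $u=(\dot\sigma-g)/b_n$ are bounded. Therefore $t^*=\infty$.

Estimate (3b) now gives $\sigma=\dot\sigma=0$ for $t\ge CS/\sqrt\Upsilon$. Thereafter, $\dot V\le-\kappa V+\rho\bar d_1^2$ and $x_n=\varphi(x_r)$, which yields the ultimate bound. ∎

As an example, Samari et al. (2025) consider $\dot x_1=0.5x_1^2+x_2+d_1$ and obtain from data
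$$\varphi(x_1)=-2.6434x_1^3-0.2205x_1^2-5.2708x_1 .$$
Since $x_1(0.5x_1^2+\varphi(x_1))\le-5x_1^2$, inequality (18) holds with $P=1$, $\kappa=5$, and $\rho=1/5$. Suppose that $b_2$ is only known to lie in $[1/2,2]$, a range to which the condition in Remark 2 does not apply. Then $c=1/20$ satisfies (6) for amplitude $1$ and $\bar\Delta=1/6$. For sufficiently small $\eta$, Theorem 5 thus applies to every $f\in C^1$, with $\Upsilon^*$ depending on $f$.

**Remark 4.** Controller (19) is not adaptive. Its amplitude must be large enough for the plant, as must the differentiator gain of Samari et al. (2025). In addition, our compactness arguments give no numerical values for $\eta$, $\varepsilon$, or $C$. The orders of accuracy are the standard ones, but a fine pattern may make the constant $C$ large. We make no claim of better numerical performance. □

## 5 Conclusion

For the scalar auxiliary system with known uncertainty bounds, the integrator that generates a Lipschitz input is enough memory to enforce an exact sliding mode without measuring $\sigma^{(m-1)}$. The threshold on the rate amplitude is twice the unavoidable value $\bar\Delta/\underline\Lambda$ at order two, and equals that value at every higher order. At order two, an exact law must vary with the input at all scales. Combined with a data-driven virtual law and a sufficiently large amplitude, the construction gives a semiglobal design with one controller state. Optimizing the noise constant and determining the thresholds for multi-input systems remain open.
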